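\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dtr}{d_{\rm tr}}
\DeclareMathOperator{\tvol}{tvol}
\DeclareMathOperator{\tdet}{tdet}
\DeclareMathOperator{\gap}{gap}

\title{\textbf{Best-Fit Tropical Hyperplanes\\ for Samples of Arbitrary Size}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tropical principal component analysis seeks a tropical linear space minimizing the sum of the tropical distances to a sample. For exactly $e$ points in $\RR^e/\RR\one$, Yoshida, Zhang and Zhang proved that some best-fit hyperplane is spanned by $e-1$ of the points, and that its error is their tropical volume. Here we remove the restriction on the sample size. For any $n\ge e$ points, some best-fit hyperplane is still spanned by $e-1$ of them, which gives an exact formula for the error. Moreover, some hyperplane spanned by data points is within distance $V$ of every data point, where $V$ is the largest tropical volume of $e$ of them. We then extend the first result to tropical hypersurfaces, measure its failure in lower dimensions, and prove lower bounds on the complexity of the problem.
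\end{abstract}

\section{Introduction}

A median hyperplane of a finite sample in a normed space is a hyperplane minimizing the sum of the distances to the sample points. This optimization problem is not convex, but it reduces to a finite search: if the sample affinely spans the space, then some median hyperplane is the affine hull of data points \cite{MSch}.

The tropical version of the problem was posed by Yoshida, Zhang and Zhang \cite{YZZ} as an analogue of principal component analysis (PCA). Their main theorem concerns exactly $e$ points in the tropical projective torus $\RR^e/\RR\one$. It says that the least total distance to a tropical hyperplane is the tropical volume of the points, and that it is attained by the span of $e-1$ of them. They showed by example that for a larger sample the optimum need not be the tropical volume of any $e$ points. Akian, Gaubert, Qi and Saadi \cite{AGQS} later treated samples of any size, but with the largest distance in place of the sum. In this paper we solve the original problem, with the sum, for samples of any size.

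In Section \ref{sec:basics} we collect the facts about tropical linear spaces and tropical volumes that we need.

Section \ref{sec:hyper} contains our two main results. Theorem \ref{thm:exact} states that every sample of $n\geq e-1$ points has a best-fit hyperplane spanned by data points, and expresses the optimum through assignment problems. Theorem \ref{thm:volume} bounds the optimum on both sides by the largest tropical volume in the sample. Each of them reduces to the theorem of \cite{YZZ} when $n=e$. The first also holds with weights, with concave losses, and for tropical hypersurfaces in any norm.

Next, in Section \ref{sec:lower}, we turn to Stiefel tropical linear spaces of codimension at least two. There, using only spans of data points loses a factor less than $2$ in dimension zero and a factor of exactly $n-2$ in the worst case in dimension one. In every higher dimension no finite factor suffices.

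Theorem \ref{thm:exact} gives a polynomial-time algorithm whenever $e$ or $n-e$ is fixed. In Section \ref{sec:complexity} we show that the general problem is NP-hard and that, under the Exponential Time Hypothesis, the exponent of the algorithm is optimal up to a constant factor in both regimes.

\section{Tropical basics}\label{sec:basics}

We use the max-plus convention, and refer to \cite{MS} for background. Throughout, $e\ge2$, and vectors and matrices are real unless stated otherwise. We write $\one_U$ for the indicator vector of $U\subseteq[e]$. The \emph{tropical distance} on $\RR^e/\RR\one$ is
\[\dtr(x,y)=\max_i(x_i-y_i)-\min_i(x_i-y_i).\]
For a list $z$ of at least two numbers, $\gap(z)$ is its largest entry minus its second largest, counted with multiplicity. Thus $\gap(u,v)=|u-v|$.

\subsection{Tropical linear spaces and volumes}

The \emph{weight} of a bijection from the rows to the columns of a square matrix is the sum of the entries it selects. The \emph{tropical determinant} $\tdet$ is the largest weight. The \emph{tropical volume} $\tvol$, introduced in \cite{DGJ}, is the gap of the list of all weights.

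\begin{definition}[\cite{FR}]
Let $B$ be an $s\times e$ matrix with $s<e$. For an $s$-subset $\omega\subseteq[e]$, let $p(\omega)$ be the tropical determinant of the columns of $B$ in $\omega$. The \emph{Stiefel tropical linear space} $L(B)$ \emph{spanned} by the rows of $B$ is the set of $x$ with $\gap(p(\tau-i)+x_i: i\in\tau)=0$ for all $(s+1)$-subsets $\tau\subseteq[e]$.
\end{definition}

The space $L(B)$ has dimension $s-1$, contains the rows of $B$, and is tropically convex. The Red Rule \cite[Theorem 15]{JSY} attaches to each $x$ a point $x-v\in L(B)$ such that every $v_i$ is zero or one of the gaps above. Since each gap is $1$-Lipschitz in $x$, it follows that
\begin{equation}\label{eq:red}
\dtr(x,L(B))=\max_{|\tau|=s+1}\gap\bigl(p(\tau-i)+x_i: i\in\tau\bigr).
\end{equation}
For $s=e-1$ we obtain the \emph{tropical hyperplanes} $\mathcal H_a=\{x:\gap(a+x)=0\}$, where $a\in\RR^e$. They satisfy $\dtr(x,\mathcal H_a)=\gap(a+x)$.

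Our data points $D^{(1)},\dots,D^{(n)}$, which may repeat, are the rows of an $n\times e$ matrix $A$. We write $A_S$ for the submatrix with rows in $S$. If $|S|=e-1$, the \emph{Cramer vector} $c^S$ has as its $i$th coordinate the tropical determinant of $A_S$ without column $i$. The hyperplane spanned by the points in $S$ is then $\mathcal H_S:=L(A_S)=\mathcal H_{c^S}$.

\begin{definition}
Let $|I|=e$ and $j\in I$, and let $\sigma:I\to[e]$ have the largest weight in $A_I$. The \emph{tropical volume at $j$}, written $\tvol_jA_I$, is $\tdet A_I$ minus the largest weight of a bijection $\sigma'$ with $\sigma'(j)\ne\sigma(j)$.
\end{definition}

The largest weight of a bijection sending $j$ to $i$ is $c^{I-j}_i+D^{(j)}_i$. Hence, as in the proof of \cite[Lemma 3.4]{YZZ},
\begin{equation}\label{eq:laplace}
\tvol_jA_I=\dtr(D^{(j)},\mathcal H_{I-j})\qquad\text{and}\qquad \tvol A_I=\min_{j\in I}\tvol_jA_I .
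\end{equation}

\subsection{Matrices with infinite entries}

In examples it is convenient to specify $A$ by its \emph{cost function} $a\mapsto\sum_j\gap(a+D^{(j)})$ and to allow entries $-\infty$, with at least two finite entries in each row. For instance, a summand $2|a_1+1-a_3|$ stands for two rows $(1,-\infty,0,-\infty,\dots,-\infty)$. Call such a matrix \emph{linked} if, for every nonempty proper set $U$ of columns, some row has exactly one finite entry in $U$. This holds whenever the rows with two finite entries form a connected graph on the columns. The next lemma turns linked matrices into real data.

\begin{lemma}\label{lem:finite}
Let $A$ be linked, with finite entries in $[-C,C]$, and let $K\ge0$. Form $A'$ by replacing $-\infty$ with $-M$, where $M=e(K+2C)+1$. If the cost function of $A$ or of $A'$ is at most $K$ at $a$, then the two cost functions agree at $a$.
\end{lemma}

\begin{proof}
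Normalize $\max_i a_i=0$, so that each replaced entry contributes a term at most $-M$. Sort the coordinates of $a$ decreasingly. Suppose that two consecutive ones differ by more than $K+2C$, and let $U$ consist of the columns before the first such jump. Take a row with exactly one finite entry in $U$. Its term in that column is at least $-(e-2)(K+2C)-C>K-M$, and exceeds the terms from the other finite entries by more than $K$. Both costs then exceed $K$, a contradiction. So there is no such jump, and every finite entry contributes a term at least $-(e-1)(K+2C)-C>-M$. The replaced entries therefore affect no gap.
\end{proof}

\section{Tropical PCA as a tropical hyperplane}\label{sec:hyper}

We write $\delta_j(a)=\gap(a+D^{(j)})$ for the distance from the $j$th data point to $\mathcal H_a$, and we put
\[\mu(A)=\inf_{a\in\RR^e}\ \sum_{j=1}^n\delta_j(a).\]
A hyperplane attaining this value is \emph{best-fit}. In this section $S$ always denotes an $(e-1)$-subset of $[n]$.

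\subsection{An exact solution}

\begin{theorem}\label{thm:exact}
Any $n\ge e-1$ points in $\RR^e/\RR\one$ have a best-fit tropical hyperplane spanned by $e-1$ of them. Consequently,
\[\mu(A)=\min_{S}\ \sum_{j\notin S}\tvol_jA_{S\cup\{j\}}.\]
\end{theorem}

For $n=e$ the right side is $\tvol A$ by \eqref{eq:laplace}, and we recover \cite[Theorem 3.3]{YZZ}. We will prove the theorem for a wider class of objective functions.

\begin{definition}
A \emph{loss} is a continuous function $\psi:\RR^e/\RR\one\to\RR_{\ge0}$ that vanishes on $\mathcal H_0$ and is concave on each sector $C_i=\{z:z_i=\max_kz_k\}$.
\end{definition}

The function $\gap$ is a loss, because it equals $\min_{k\ne i}(z_i-z_k)$ on $C_i$.

\begin{proposition}\label{prop:loss}
Let $n\ge e-1$ and let $\psi_1,\dots,\psi_n$ be losses. Then $F(a)=\sum_j\psi_j(a+D^{(j)})$ attains its infimum at a Cramer vector $c^S$.
\end{proposition}

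The proof uses two lemmas. The first moves any coefficient vector up into a certain region $\Omega$, and the second moves it down inside $\Omega$ toward a Cramer vector. Both are phrased in terms of the types of Develin and Sturmfels \cite{DS}.

Let $T_j(a)\subseteq[e]$ be the set of coordinates at which $a+D^{(j)}$ is largest, and let $J(a)=\{j:\delta_j(a)=0\}$. Let $G(a)$ be the bipartite graph joining each row $j$ to the columns in $T_j(a)$. We call $A$ \emph{generic} if $G(a)$ is a forest for all $a$. A cycle in $G(a)$ forces an alternating sum of distinct entries of $A$ to vanish, so generic matrices are dense. With $R=\max_j\dtr(D^{(j)},0)$, we have
\begin{equation}\label{eq:range}
i\in T_j(a)\quad\Longrightarrow\quad a_i\ge\max_ka_k-R.
\end{equation}

Identify $\RR^e/\RR\one$ with $E=\{a\in\RR^e:a_e=0\}$. For each map $\lambda:[n]\to[e]$ whose image contains $[e-1]$, define the polyhedron
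\[P_\lambda=\{a\in E:\lambda(j)\in T_j(a)\text{ for all }j\},\]
and let $\Omega$ be the union of these polyhedra. Equivalently, $a\in E$ lies in $\Omega$ if there is an injection $m:[e-1]\to[n]$ with $i\in T_{m(i)}(a)$ for all $i<e$. The set $\Omega$ is closed, and its points have coordinates at least $-R$. Hence every nonempty closed subset of $\Omega$ has a point of least coordinate sum.

Finally, we say that $b$ is a \emph{raising} of $a$ if $b\ge a$ coordinatewise and $b_i=a_i$ whenever $T_j(b)=\{i\}$ for some $j$. In that case $T_j(b)=\{i\}$ implies $T_j(a)=\{i\}$.

\begin{lemma}\label{lem:raise}
There is a continuous map $\rho:E\to\Omega$ such that $\rho(a)$ is a raising of $a$ for every $a$.
\end{lemma}

\begin{proof}
We first show that $\Omega$ is closed under coordinatewise minima. This is a form of the lattice property of prices in assignment markets \cite{SS}. Let $b,b'\in\Omega$ have injections $m,m'$. Put $m''(i)=m(i)$ if $b_i\le b'_i$, and $m''(i)=m'(i)$ otherwise. Then $i\in T_{m''(i)}(\min(b,b'))$. If $m''$ were not injective, there would be a row $j=m(i)=m'(k)$ with $b_i\le b'_i$ and $b'_k<b_k$. This gives the contradiction
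\[b_i+D^{(j)}_i\ge b_k+D^{(j)}_k>b'_k+D^{(j)}_k\ge b'_i+D^{(j)}_i\ge b_i+D^{(j)}_i .\]

Next, apply linear programming duality to the assignment problem on the first $e-1$ rows and columns of $A$. It yields numbers $b_1,\dots,b_{e-1}$ and a permutation $m$ of $[e-1]$ such that $k=i$ maximizes $b_k+D^{(m(i))}_k$ over $k<e$. Adding a large constant to these numbers and setting $b_e=0$ gives a point of $\Omega$ above any prescribed $a\in E$. So $\{b\in\Omega:b\ge a\}$ is nonempty, closed, and closed under minima. Its point of least coordinate sum is therefore its least element, which we call $\rho(a)$.

Let $u=\one_{[e-1]}$ and $t\ge0$. Since $\Omega+tu\subseteq\Omega$, the inequality $a'\le a+tu$ implies $\rho(a')\le\rho(a)+tu$. Thus $\rho$ is continuous.

Lastly, let $b=\rho(a)$, and suppose that $T_j(b)=\{i\}$ and $b_i>a_i$. Then $i\neq e$. An injection $m$ for $b$ cannot send any other column to $j$, so we may assume $m(i)=j$. Lowering $b_i$ slightly then keeps $b$ in $\Omega$ and above $a$, contrary to minimality.
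\end{proof}

\begin{lemma}\label{lem:lower}
Let $A$ be generic and $a\in P_\lambda$. Then one of the following holds.
\begin{enumerate}
\item[(a)] The set $S=J(a)$ has $e-1$ elements, and $a=c^S$ in $\RR^e/\RR\one$.
\item[(b)] There is a partition of $[e]$ into nonempty sets $U_1,\dots,U_r$, with $e\notin U_1$, such that for all small $t>0$ we have $a-t\one_{U_1}\in P_\lambda$ and $J(a-t\one_{U_k})=J(a)$ for every $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $G(a)$ is disconnected. Let $U_1,\dots,U_r$ be the column sets of its components, numbered so that $e\notin U_1$. Each $T_j(a)$ lies in one part, so lowering a part slightly changes no $T_j$. Hence (b) holds.

Suppose next that $G(a)$ is a tree and that $|T_l(a)|=r\ge3$ for some row $l$. Let $U_1,\dots,U_r$ be the column sets of the components left by deleting the node $l$. Each part contains exactly one element of $T_l(a)$, and every other $T_j(a)$ lies in one part. Lowering a part slightly thus removes one element from $T_l$ and changes no other $T_j$. As $r\ge3$, row $l$ stays in $J$, and we can number the parts so that $U_1$ contains neither $e$ nor $\lambda(l)$. Again (b) holds.

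In the remaining case $G(a)$ is a tree in which all rows have degree at most two. Counting its edges gives $n+|J(a)|=n+e-1$, so $S=J(a)$ has $e-1$ elements. The pairs $T_j(a)$ with $j\in S$ form a spanning tree on $[e]$, and we finish with the usual linkage tree argument \cite{SZ,RGST}. Root this tree at $i$, and send each $j\in S$ to the endpoint of $T_j(a)$ farther from $i$. This bijection $S\to[e]-i$ selects a largest entry of each $a+D^{(j)}$, so it has the largest weight. Therefore
\[c^S_i+\sum_{k\ne i}a_k=\sum_{j\in S}\max_k\,(a_k+D^{(j)}_k).\]
Hence $c_i^S-a_i$ does not depend on $i$, which is (a).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:loss}]
We first check that $F(b)\le F(a)$ when $b$ is a raising of $a$. Rows in $J(b)$ contribute nothing to $F(b)$. If $T_j(b)=\{i\}$, then $b+D^{(j)}$ and $a-b$ both lie in the convex cone $C_i$. The function $t\mapsto\psi_j(b+D^{(j)}+t(a-b))$ is then concave and nonnegative on $[0,\infty)$, hence nondecreasing. Comparing $t=0$ with $t=1$ proves the claim.

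Given $a$, put $h_j=\max_k(a_k+D^{(j)}_k)$ and $b_i=\min_j(h_j-D^{(j)}_i)$. Then $b\geq a$ and the row maxima $h_j$ are unchanged, so $b$ is a raising of $a$. Every column lies in some $T_j(b)$, so $\dtr(b,0)\le R$ by \eqref{eq:range}. By compactness, $F$ has a minimizer. By Lemma \ref{lem:raise}, it has one in $\Omega$.

Assume that $A$ is generic, and let $a$ have the least coordinate sum among the minimizers in $\Omega$. Suppose that (b) holds in Lemma \ref{lem:lower}, and put $a^k=a-t\one_{U_k}$ for small $t>0$. The average of $a^1,\dots,a^r$ is $a$ modulo $\RR\one$. A row in $J(a)$ contributes zero to $F$ at all of these points. For any other row $j$, the vectors $a^k+D^{(j)}$ lie in a common sector. Concavity gives
\[\frac1r\sum_{k=1}^rF(a^k)\le F(a).\]
So every $a^k$ is a minimizer. But $a^1\in\Omega$ has a smaller coordinate sum than $a$, a contradiction. Hence (a) holds.

We have shown that $\min_SF(c^S)\le F(a)$ for all $a$ when $A$ is generic. For fixed $a$, both sides are continuous in $A$. The inequality therefore holds for every $A$.
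\end{proof}

Taking every $\psi_j$ to be $\gap$ and using \eqref{eq:laplace} proves Theorem \ref{thm:exact}.

\subsection{Comparison with the tropical volume}

For $n\ge e$, let $V(A)=\max_{|I|=e}\tvol A_I$. This number can be smaller than $\mu(A)$ \cite[Example 3.11]{YZZ}. Nevertheless it controls all the residuals of a single spanned hyperplane.

\begin{theorem}\label{thm:volume}
Among any $n\ge e$ points in $\RR^e/\RR\one$ there are $e-1$ whose span $\mathcal H_S$ satisfies
\[\dtr(D^{(j)},\mathcal H_S)\le V(A)\qquad\text{for all }j\in[n].\]
Moreover,
\[V(A)\ \le\ \mu(A)\ \le\ \min\{n-e+1,\ n/2\}\cdot V(A).\]
The lower bound is sharp for all $n$. The upper bound is sharp whenever $n\le2e-2$ or $n$ is even.
\end{theorem}

By \eqref{eq:laplace}, the distance from $D^{(j)}$ to $\mathcal H_S$ is \emph{at least} $\tvol A_{S\cup\{j\}}$ for $j\notin S$, so the set $S$ must be chosen with care. Our choice is topological. Let $\bar a$ denote the mean of the coordinates of $a$, and consider the simplex
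\[\Delta=\{a\in E: a_i-\bar a\ge-R-1\text{ for all }i\in[e]\}.\]

\begin{lemma}\label{lem:kkm}
Let $f_1,\dots,f_e:\Delta\to\RR_{\ge0}$ be continuous functions with no common zero. Suppose that $f_i(a)>0$ only if $T_j(a)=\{i\}$ for some $j$. Then there is a point of $\Delta$ at which all the $f_i$ are positive.
\end{lemma}

\begin{proof}
By \eqref{eq:range}, $f_i$ vanishes on the $i$th facet of $\Delta$. So $(f_1,\dots,f_e)/\sum_if_i$ maps $\Delta$ to the standard simplex and sends each facet into the corresponding facet. It is a standard consequence of Brouwer's theorem that such a map is onto.
\end{proof}

A \emph{pattern} is a map $\pi:N\to[e]$ defined on a subset $N\subseteq[n]$. We say that $S$ \emph{realizes} $\pi$ if $[n]\setminus N\subseteq S$ and $\pi(j)\in T_j(c^S)$ for all $j\in N$. For $b\in E$ and $\theta>0$, let $\pi_{b,\theta}$ be the pattern with domain $\{j:\delta_j(b)>\theta\}$ that sends $j$ to the only element of $T_j(b)$.

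\begin{lemma}\label{lem:realize}
Let $A$ be generic. There is an $\varepsilon>0$ such that $\pi_{b,\theta}$ is realized by some $S$ whenever $b\in\rho(\Delta)$ and $0<\theta\le\varepsilon$.
\end{lemma}

\begin{proof}
Otherwise there are $b^\nu\in\rho(\Delta)$ and $\theta_\nu\to0$ giving patterns that are not realized. The set $\rho(\Delta)\subseteq\Omega$ is compact. Passing to a subsequence, we may assume that these patterns all equal one $\pi:N\to[e]$, that all $b^\nu$ lie in one $P_\lambda$, and that $b^\nu\to b$. Then $\lambda$ extends $\pi$, and $b$ belongs to the closed set
\[\{a\in P_\lambda: [n]\setminus N\subseteq J(a)\}.\]
A point $a$ of this set with least coordinate sum cannot satisfy (b) in Lemma \ref{lem:lower}. So it satisfies (a), and $S=J(a)$ realizes $\pi$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:volume}]
Write $V=V(A)$. For distinct rows $j_1,\dots,j_e$ and a permutation $\sigma$ of $[e]$, let $w(\sigma)=\sum_kD^{(j_k)}_{\sigma(k)}$. For every $c\in\RR^e$ we have
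\begin{equation}\label{eq:cycle}
w(\mathrm{id})-w(\sigma)=\sum_{k:\,\sigma(k)\ne k}\Bigl((c+D^{(j_k)})_k-(c+D^{(j_k)})_{\sigma(k)}\Bigr).
\end{equation}
By the definition of $V$, this cannot exceed $V$ for all $\sigma\ne\mathrm{id}$.

The first assertion reads $\min_S\max_j\delta_j(c^S)\le V$. Both sides are continuous in $A$, so we may assume that $A$ is generic. Suppose that the assertion fails. For each realizable pattern $\pi$, fix a set $S_\pi$ realizing it and a row $j_\pi$ with $\delta_{j_\pi}(c^{S_\pi})>V$. Since $j_\pi\notin S_\pi$, this row lies in the domain of $\pi$. We call $\pi(j_\pi)$ the \emph{label} of $\pi$.

Take $\varepsilon$ from Lemma \ref{lem:realize}. For $a\in\Delta$, let $f_i(a)$ be the measure of the set of $\theta\in(0,\varepsilon]$ for which $\pi_{\rho(a),\theta}$ has label $i$. These functions sum to $\varepsilon$. They are continuous, because if $\dtr(b,b')\le\eta$, then $\pi_{b,\theta}=\pi_{b',\theta}$ unless $\theta$ is within $\eta$ of one of $0,\delta_1(b),\dots,\delta_n(b)$. If $f_i(a)>0$, then $T_j(\rho(a))=\{i\}$ for some $j$, and so $T_j(a)=\{i\}$ since $\rho(a)$ is a raising of $a$.

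Lemma \ref{lem:kkm} now gives a point $b=\rho(a)$ and numbers $\theta_1,\dots,\theta_e$ such that $\pi_k=\pi_{b,\theta_k}$ has label $k$ for each $k$. Put $j_k=j_{\pi_k}$. Then $T_{j_k}(b)=\{k\}$ and $\delta_{j_k}(b)>\theta_k$. In particular, the rows $j_k$ are distinct.

Let $\sigma\ne\mathrm{id}$. Among the indices moved by $\sigma$, choose $i$ with $\theta_i$ smallest, and put $c=c^{S_{\pi_i}}$. Every moved index $k$ has $\delta_{j_k}(b)>\theta_k\ge\theta_i$. Hence $j_k$ is in the domain of $\pi_i$ with $\pi_i(j_k)=k$, and so $k\in T_{j_k}(c)$. Thus every summand in \eqref{eq:cycle} is nonnegative. The summand with $k=i$ is at least $\delta_{j_i}(c)>V$. So $w(\mathrm{id})-w(\sigma)>V$ for all $\sigma\ne\mathrm{id}$, and this contradiction proves the first assertion.

The rows in $S$ lie on $\mathcal H_S$, so $\mu(A)\le(n-e+1)V$. For each $e$-subset $I$, Theorem \ref{thm:exact} gives $\mu(A)\ge\mu(A_I)=\tvol A_I$, so $\mu(A)\ge V$.

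For the bound $nV/2$ it suffices to find a hyperplane within $V/2$ of all the points. This can be deduced from the duality theorem of \cite{AGQS}, but we give a direct argument. Define
\[f_i(a)=\max_j\,\max\Bigl\{0,\ a_i+D^{(j)}_i-\max_{k\ne i}(a_k+D^{(j)}_k)-V/2\Bigr\}.\]
A common zero of these functions is such a hyperplane. If there is none, Lemma \ref{lem:kkm} gives a point $a$ and rows $j_k$ with $T_{j_k}(a)=\{k\}$ and $\delta_{j_k}(a)>V/2$ for all $k$. Every $\sigma\ne\mathrm{id}$ moves at least two indices, so \eqref{eq:cycle} with $c=a$ exceeds $V$, a contradiction. Sharpness is shown in Example \ref{ex:sharp}.
\end{proof}

\begin{example}\label{ex:sharp}
Choose integers $p_i\ge1$ and $0\le q_i\le p_i$, and consider the cost function
\[\sum_{i<e}\bigl(p_i|a_i-a_e|+q_i|a_i+1-a_e|\bigr).\]
Its matrix is linked and has $n=\sum(p_i+q_i)$ rows. Lemma \ref{lem:finite} with $K=n$ gives real data with $\mu=\sum q_i$. The rows fall into $e-1$ groups, each of diameter at most $1$. Among any $e$ rows, two lie in the same group, and exchanging their columns changes the weight of a bijection by at most $1$. Hence $V\le1$.

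Taking all $p_i=1$ gives $\mu=n-e+1$ for any $e\le n\le2e-2$. Taking all $q_i=p_i$ gives $\mu=n/2$ for any even $n\ge2e-2$. Taking $\sum q_i=1$ gives $\mu=V=1$ for any $n\ge e$, since the $e$ distinct rows alone already have $\mu=1$.
\end{example}

\begin{example}
The points $(0,-1,-3)$, $(0,2,-2)$, $(0,3,1)$, $(0,-3,-1)$ form the sample of \cite[Example 3.11]{YZZ}, for which $V=2$. For each pair $S$, the distances from $\mathcal H_S$ to the other two points are as follows.
\[
\begin{array}{c|cccccc}
S&12&13&14&23&24&34\\\hline
\text{distances}&2,2&2,2&3,2&3,1&2,1&2,1
\end{array}
\]
Theorem \ref{thm:exact} gives $\mu=3$, the value found there by inspection. Four of the six pairs satisfy the first assertion of Theorem \ref{thm:volume}.
\end{example}

\subsection{Best-fit tropical hypersurfaces}

Fix distinct exponents $\alpha_1,\dots,\alpha_e\in\mathbb Z^d$, and put $\Phi(x)=(\langle\alpha_i,x\rangle)_{i\in[e]}$. The \emph{tropical hypersurface} with coefficients $a$ is $X_a=\{x\in\RR^d:\gap(a+\Phi(x))=0\}$. Given points $x^{(1)},\dots,x^{(n)}$, set $D^{(j)}=\Phi(x^{(j)})$. Then $X_{c^S}$ is the \emph{stable} hypersurface through the points in $S$, as in \cite{RGST} for conics.

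\begin{corollary}\label{cor:hyper}
Measure distances in $\RR^d$ with any norm. Let $n\ge e-1$, and let $\varphi_1,\dots,\varphi_n$ be continuous, concave, nondecreasing functions on $[0,\infty)$ that vanish at $0$. Then $\sum_j\varphi_j(\operatorname{dist}(x^{(j)},X_a))$ is minimized by the stable hypersurface through some $e-1$ of the points.
\end{corollary}

\begin{proof}
The set where the $i$th monomial is the unique largest is an open polyhedron. It is disjoint from $X_a$, and its boundary lies in $X_a$. So if $z=a+D^{(j)}\in C_i$, then
\[\operatorname{dist}(x^{(j)},X_a)=\min_{k\ne i}\frac{z_i-z_k}{\|\alpha_i-\alpha_k\|_*},\]
where $\|\cdot\|_*$ is the dual norm. This function of $z$ is a loss, and so is its composition with $\varphi_j$. Now apply Proposition \ref{prop:loss}.
\end{proof}

In particular, we may minimize weighted sums of $p$th powers of distances for any $0<p\le1$. This range cannot be enlarged: for $p>1$, the only best fit to two points of $\RR^2/\RR\one$ is their midpoint.

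\section{Tropical PCA in lower dimensions}\label{sec:lower}

Write $d(L)=\sum_j\dtr(D^{(j)},L)$. The heuristic of \cite[Algorithm 3.12]{YZZ} tries to minimize $d(L)$ by searching the spans of $s$ data points. By Theorem \ref{thm:exact}, an exhaustive search of this kind is exact for $s=e-1$. It was noted in \cite{YZZ} that it is not exact for $s=1$. We now find its worst-case behavior.

For $n>s$, let $\kappa(s,e,n)$ be the least constant $\kappa$ such that
\[\min_{|S|=s}d(L(A_S))\le\kappa\cdot d(L(B))\]
for all samples of between $s$ and $n$ points and all $s\times e$ matrices $B$. We set $\kappa(s,e,n)=\infty$ if there is no such constant.

\begin{theorem}\label{thm:lowerdim}
Let $s\le e-2$ and $n>s$.
\begin{enumerate}
\item[(i)] If $s=1$, then $\kappa(s,e,n)\le2-2/n$, with equality for $n\le e$.
\item[(ii)] If $s=2$, then $\kappa(s,e,n)=n-2$.
\item[(iii)] If $s\ge3$, then $\kappa(s,e,n)=\infty$.
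\end{enumerate}
\end{theorem}

The bound in (i) is the familiar one for medians in a metric space. For (ii) we need the fact that Stiefel lines are caterpillar trees \cite{FR}, which we derive in an explicit form while proving the next lemma.

\begin{lemma}\label{lem:line}
Let $L$ be spanned by $v$ and $u$, where $u-v$ has distinct coordinates. Any finite list of two or more points of $L$ has two members whose span contains the whole list.
\end{lemma}

\begin{proof}
Translate and reorder so that $v=0$ and $u_1\le\dots\le u_e$, allowing ties for the moment. Then $x\in L$ exactly when
\begin{equation}\label{eq:triple}
\gap(x_i,\ x_k,\ x_l-u_l+u_k)=0\qquad\text{for all }i<k<l.
\end{equation}
The line contains $g(t)=\max(t\one+v,u)$ by tropical convexity. Checking the cases $h=i$, $h=k$ and $h=l$ in \eqref{eq:triple} shows that, for any two spanning points,
\begin{equation}\label{eq:leg}
g(t)-r\one_{\{h\}}\in L\qquad\text{whenever } t+v_h=u_h\text{ and }r\ge0.
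\end{equation}

Now let the $u_i$ be distinct. We claim that every $x\in L$ has the form $g(t)$ or the form \eqref{eq:leg}, and we call $t$ a parameter of $x$. Let $m$ be maximal with $x_1=\dots=x_m$. If $m=e$, then $x=g(u_e)$ modulo $\RR\one$. Otherwise normalize $\max(x_1,x_{m+1})=u_{m+1}$. The triples $(1,m+1,l)$ give $x_l=u_l$ for $l>m+1$. There are three cases. If $x_{m+1}<x_1$, then $x=g(u_{m+1})-r\one_{\{m+1\}}$. If $u_m\le x_1<x_{m+1}$, then $x=g(x_1)$. If $x_1<u_m$, then the triple $(1,m,m+1)$ rules out $m\geq2$, and $x=g(u_1)-r\one_{\{1\}}$.

Fix a parameter for each member of the list. Let $y=g(t)-r\one_{\{h\}}$ and $y'=g(t')-r'\one_{\{h'\}}$ be members with the smallest and largest parameters, where $r$ and $r'$ may be zero. Suppose first that $t<t'$. For $t\le\theta\le t'$ we have
\[g(\theta)=\max\bigl((\theta-t')\one+g(t'),\ g(t)\bigr),\]
and the two arguments agree in any coordinate $k$ with $u_k=\theta$. By \eqref{eq:leg} applied to the pair $g(t'),g(t)$, their span contains the whole list.

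The vector $g(t')-g(t)$ takes its largest value $t'-t$ at $h$ if $r>0$, and its smallest value $0$ at $h'$ if $r'>0$. Order the columns so that this vector is nonincreasing, with $h$ first if $r>0$ and $h'$ last if $r'>0$. In each $2\times2$ minor, giving the earlier column to $g(t')$ is optimal and avoids the entries that are lowered in $y$ and $y'$. So $y,y'$ have the same minors, and hence the same span, as $g(t),g(t')$.

If $t=t'$, all members have the form $g(t)-r\one_{\{h\}}$ for a single $h$. Let $y$ be one with the least $r$, and let $y'$ be any other. The pair $y,y'$ has the same minors as the pair $y,y$, whose span contains the list by \eqref{eq:leg}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lowerdim}]
The upper bounds increase with $n$, so we may assume that there are exactly $n$ points. Put $\epsilon_j=\dtr(D^{(j)},L(B))$.

(i) Here $L(B)$ is a point, and the total distance to $D^{(k)}$ is at most $\sum_{j\ne k}(\epsilon_j+\epsilon_k)$. Averaging over $k$ gives the bound. For $n\le e$, the points $\one_{\{1\}},\dots,\one_{\{n\}}$ are at distance $2$ from each other and at distance $1$ from the origin, which gives equality.

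(ii) By \eqref{eq:red}, $d(L(B))$ is continuous in $B$, so we may assume that Lemma \ref{lem:line} applies to $L(B)$. Choose nearest points $y^{(j)}\in L(B)$, normalized so that $0\le D^{(j)}-y^{(j)}\le\epsilon_j\one$. Take $k\ne l$ such that the span of $y^{(k)},y^{(l)}$ contains them all. For $j\ne k,l$, replacing $y^{(j)},y^{(k)},y^{(l)}$ by the data points raises each term in \eqref{eq:red} by an amount between $0$ and $\epsilon_j+\epsilon_k+\epsilon_l$. So each of the other $n-2$ data points is within $d(L(B))$ of $L(A_{\{k,l\}})$.

For the lower bound, take $D^{(1)}=(n+1,n,0,\dots,0)$, $D^{(2)}=(0,0,n,\dots,n)$, and $n-2$ copies of the origin. The span of $(n,n,0,\dots,0)$ and $D^{(2)}$ contains the origin, so its total distance is at most $1$. Now use \eqref{eq:red}. With $\tau=\{1,2,3\}$, the span of $D^{(1)},D^{(2)}$ is at distance at least $1$ from the origin, and the span of $D^{(1)},0$ is at distance at least $n$ from $D^{(2)}$. With $\tau=\{1,3,4\}$, the spans of $D^{(2)},0$ and of $0,0$ are at distance at least $n+1$ from $D^{(1)}$. Every span of two data points thus has total distance at least $n-2$.

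(iii) Partition $[e]$ into $P=\{1,2\}$, $Q=\{3,4\}$, $W=\{5,\dots,e-s+3\}$, and a set $Z$ of size $s-3$. Take the $s+1$ points
\[\one_P,\quad\one_Q,\quad\one_{P\cup W},\quad\one_{Q\cup W},\quad\one_{\{z\}}\ \ (z\in Z).\]
By tropical convexity, they all lie in the span of $\one_P,\one_Q,\one_W$ and the $\one_{\{z\}}$. It remains to show that no data point $x$ lies in the span of the other $s$. In each case we give a set $\tau$ and an index $i$ such that the term $p(\tau-i)+x_i$ in \eqref{eq:red} equals $s+1$, while the other terms are at most $s$.

For $x=\one_{\{z\}}$, take $\tau=\{1,2,3,4\}\cup Z$ and $i=z$. For $x=\one_Q$, take $\tau=\{1,2,3,5\}\cup Z$ and $i=3$. In both cases $x$ vanishes on $\tau-i$. For $x=\one_{Q\cup W}$, take the latter $\tau$ and $i=5$. Here the term of index $3$ is at most $s$ because the row $\one_Q$ vanishes on $\tau-3$. The remaining two cases follow by exchanging $P$ and $Q$.
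\end{proof}

\section{Complexity}\label{sec:complexity}

By Theorem \ref{thm:exact}, we can find a best-fit hyperplane by testing
\[\binom n{e-1}\le n^{\min\{e-1,\ n-e+1\}}\]
candidates. Each test solves $e$ assignment problems and evaluates $n$ gaps, which takes $O(e^4+ne)$ arithmetic operations. We now show that the growth of the exponent is unlikely to be avoidable.

We use two known results. First, it is NP-hard to approximate the least size of a hitting set of a set family within any constant factor \cite{DSt}. Second, the Exponential Time Hypothesis (ETH) implies that, for some $\beta>0$, Subset Sum on $m$ integers of $O(m)$ bits cannot be solved in time $O(2^{\beta m})$. The latter follows from the sparsification lemma \cite{IPZ} and the textbook reduction from 3-SAT.

\begin{theorem}\label{thm:hard}
Consider the problem of deciding whether $\mu(A)\le K$, where $K$ and the entries of $A$ are integers of at most $\ell$ bits.
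\begin{enumerate}
\item[(i)] The problem is NP-complete, and approximating $\mu(A)$ within any constant factor is NP-hard.
\item[(ii)] Assume ETH. There is a $\gamma>0$ such that, for every sufficiently large fixed $k$, the problem cannot be solved in time $n^{\gamma k}\ell^{O(1)}$ on instances with $n=e+2k$, nor on instances with $e=4k$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The set $S$ in Theorem \ref{thm:exact} is a certificate, so the problem is in NP. Let $\mathcal X$ be a family of nonempty subsets of $[e-1]$ whose smallest hitting set has size $h$. Consider the cost function
\[\sum_{i<e}|a_i-a_e|+\sum_{X\in\mathcal X}\gap\bigl(a_e+1,\ (a_i)_{i\in X}\bigr).\]
It equals $h$ at the indicator vector of a smallest hitting set. Conversely, let $a_e=0$ and $U_t=\{i:a_i>t\}$. The cost is at least
\[\int_0^1\bigl(|U_t|+\#\{X\in\mathcal X:X\cap U_t=\emptyset\}\bigr)\,dt\ \ge\ h.\]
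The matrix is linked, so Lemma \ref{lem:finite} with $K=e$ gives integer data with $\mu=h$.

(ii) We pass through $k$-SUM, whose hardness under ETH was shown in \cite{PW}. Split a Subset Sum instance into $k\geq2$ groups of nearly equal size, and let $X_i$ be the set of subset sums of the $i$th group. Subtract the target from the elements of $X_1$. The instance is solvable exactly when there are numbers $b_i$, indexed by $i\in\mathbb Z/k\mathbb Z$, with $b_{i+1}-b_i\in X_i$ for all $i$. Fix an integer $\Lambda>2\max_i\max_{x\in X_i}|x|$.

We give two cost functions. Each is a sum of $k$ blocks, and different blocks share only the coefficients $b_i$. When analyzing the $i$th block we normalize $b_i=0$.

\emph{The case $n=e+2k$.} Introduce a coefficient $a_{i,x}$ for each $x\in X_i$, and let the $i$th block be
\[\sum_{x\in X_i}|a_{i,x}-b_i|+2\gap\bigl(b_i+\Lambda,\ (a_{i,x})_{x\in X_i}\bigr)+\gap\bigl(b_{i+1}+\Lambda,\ (a_{i,x}+x)_{x\in X_i}\bigr).\]
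There are $\sum|X_i|+k$ columns and $\sum|X_i|+3k$ rows. With $q=\max_xa_{i,x}$, the block is at least $|q|+2\max(0,\Lambda-q)\ge\Lambda$. It equals $\Lambda$ exactly when one $a_{i,x}$ equals $\Lambda$, the others are zero, and the last gap vanishes. By the choice of $\Lambda$, the last condition then says $b_{i+1}=x$. So a total cost of at most $k\Lambda$ is attainable if and only if the instance is solvable.

To see that the matrix is linked, let $U$ be a nonempty set of columns in which no row has exactly one finite entry. The first sum shows that $U$ is a union of groups $\{b_i\}\cup\{a_{i,x}:x\in X_i\}$. The last gap shows that if $U$ contains group $i+1$, then it contains group $i$. Hence $U$ contains every column.

\emph{The case $e=4k$.} The $i$th block has three coefficients $y,z,z'$ of its own, and we abbreviate $y'=b_{i+1}+\Lambda$. As in \cite{GP}, duplicated variables let ties express inequalities. Write $X_i=\{x_1<\dots<x_N\}$, and let the block be
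\begin{multline*}
|y'-b_i|+2|y-y'|+|z'-b_i|+|z-z'|\\
+3\sum_{t=0}^N\gap\bigl(b_i+\Lambda,\ y-x_{t+1},\ y'-x_{t+1},\ z+x_t,\ z'+x_t\bigr),
\end{multline*}
where terms involving $x_0$ or $x_{N+1}$ are omitted. The absolute values connect all the columns, so the matrix is linked.

Let $Y=\max(y,y')$ and $Z=\max(z,z')$, and let $\eta$ be the largest of the $N+1$ gaps in the sum. The gap with $t=0$ gives $Y+\eta\ge\Lambda+x_1$. Let $t\geq1$ be maximal with $Y+\eta\ge\Lambda+x_t$. The $t$th gap then gives $Z+\eta\ge\Lambda-x_t$. So the block is at least
\[Y+Z+|y-y'|+3\eta\ \ge\ 2\Lambda+|y-y'|+\eta.\]
If it equals $2\Lambda$, then $\eta=0$ and $y'=Y=\Lambda+x_t$, so $b_{i+1}=x_t$. Conversely, for any $x\in X_i$ the choice $y=y'=\Lambda+x$ and $z=z'=\Lambda-x$ makes all $N+1$ gaps vanish and gives the value $2\Lambda$. So a total cost of at most $2k\Lambda$ is attainable if and only if the instance is solvable.

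In both cases Lemma \ref{lem:finite} yields an equivalent integer instance. For fixed $k$ it has $n=O(2^{m/k})$ and $\ell=O(m)$, and it can be written down in time $2^{2m/k}m^{O(1)}$. Take $\gamma=\beta/2$ and $k>2/\beta$. An algorithm as in (ii) would then solve Subset Sum in time $O(2^{\beta m})$, contradicting ETH.
\end{proof}

\section{Discussion}

It was proposed in \cite{YZZ} to take $\mu(A)$ as the tropical volume of a matrix with more rows than columns. Theorem \ref{thm:exact} gives this quantity a combinatorial formula, and Theorem \ref{thm:volume} relates it to the tropical volumes of the square submatrices. The first result is the tropical counterpart of the median hyperplane theorem \cite{MSch}. The second is similar in spirit to the maximal-volume principle for low-rank approximation \cite{GT}, although its proof is topological.

In \cite{AGQS}, the least possible value of $\max_j\delta_j(a)$ is identified with the radius of the largest tropical ball in the tropical convex hull of the data, and computing it is shown to be equivalent to solving mean payoff games. The associated decision problem thus lies in $\mathrm{NP}\cap\mathrm{coNP}$, whereas for the sum of distances it is NP-complete by Theorem \ref{thm:hard}. Miura and Yoshida \cite{MY} studied the sum of distances for Gaussian mixtures with vanishing variance, and they also considered fitting tropical polynomial curves in the plane. Corollary \ref{cor:hyper} solves that fitting problem for every sample and every fixed set of monomials, provided that $n\geq e-1$.

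Several questions remain open. For odd $n>2e-2$, Example \ref{ex:sharp} places the best constant in Theorem \ref{thm:volume} between $(n-1)/2$ and $n/2$, and we have not determined it. We also do not know whether the set $S$ in that theorem can be found in polynomial time. Finally, Theorem \ref{thm:lowerdim} shows that an exact solution in codimension two or more must look beyond the spans of data points. It would be useful to identify a natural finite family of candidates in that setting.

\end{document}
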